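# Prescribing Banzhaf Power in Hierarchical Voting Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Randolph, Goktas, and Greenwald showed how to compute the Banzhaf power index (BPI) in hierarchies of small committees, whether or not the game is balanced. We ask which distributions of power such hierarchies can produce, and whether giving up balance adds any. Balanced hierarchies are severely restricted: for each bound on committee size, some integer ratio between two voters' powers never occurs. Unbalanced hierarchies have no such restriction. There is an absolute constant $C$ such that, whenever $n\ge CM^{17}$, every vector in $\{1,\dots,M\}^n$ is exactly proportional to the BPI vector of a hierarchy whose committees use monotone rules and have at most twelve members. Moreover, exactly half of all coalitions in this game win. Five members suffice if the last property is dropped and each power level is shared by sufficiently many voters. We also show that six is the smallest committee size with which balanced hierarchies achieve exactly equal power in every sufficiently large electorate.

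## 1 Introduction

The design of a voting body often starts from a view about how influence should be shared. Citizens may be owed equal influence, and shareholders influence in proportion to their holdings. The standard measure is the Banzhaf power index (BPI) [2, 11]: the probability that a voter decides the outcome when all others vote by fair coin flips.

Large organizations often vote in stages, with committees reporting to higher committees. Randolph, Goktas, and Greenwald [12] study these hierarchical voting games. They distinguish *balanced* games, in which exactly one of each coalition and its complement wins, from unbalanced games, such as those with supermajority rules. In a balanced hierarchy, a voter's BPI is the product of the local BPIs on the path to the root. In general, the factors must be replaced by an extended index (EBPI), which depends on how often the other subtrees vote yes.

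In [12], this dependence is a computational cost. A designer could also use it, by tuning one subtree to adjust power in another. How much freedom does this provide if every committee must remain small?

Finding a game with prescribed powers is known as the inverse Banzhaf problem. Alon and Edelman [1] proved that some targets concentrated on a few voters cannot even be approximated, however many voters there are. Limit theorems give approximate solutions for certain diffuse targets [8], and integer programming handles small electorates [7]. For weighted games, the exact problem is computationally hard [5].

Less is known about the existence of exact solutions. The closest result is due to Dhar, Mittal, and Thomas [4], building on Meyerowitz [9]: a balanced game with equal powers exists precisely when the number of voters is not 2, 4, or 8. Kurz [6, Conjecture 16] conjectured that powers proportional to $(2,\dots,2,1)$ are attainable with any $n\ge6$ voters. Neither statement restricts committee size. We know of no earlier exact existence theorem for general integer targets, even without that restriction.

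**Contributions.** Our main result, Theorem 4, realizes every target in $\{1,\dots,M\}^n$ exactly, provided $n\ge CM^{17}$. The committees have at most twelve members and use monotone, not necessarily weighted, rules. The game is *centered*, meaning that exactly half of its coalitions win. The case $M=2$ proves Kurz's conjecture for all sufficiently large $n$.

No bound on committee size gives such a result for balanced games (Theorem 1). For equal power, however, we determine the exact committee size that balanced games need (Theorem 2). Table 1 collects our bounds.

| Targets to be realized | Games allowed | Smallest sufficient committee size |
|---|---|---|
| Equal power, all large $n$ | balanced | exactly 6 |
| All targets, $n$ large in terms of $M$ | balanced | none |
| All targets, $n$ large in terms of $M$ | centered | between 4 and 12 |
| All targets whose values each occur sufficiently often | all | between 3 and 5 |

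*Table 1: Committee sizes needed to prescribe BPI exactly, up to a common factor.*

Section 2 fixes notation and basic operations. Section 3 treats balanced games, and Section 4 unbalanced ones. Complete proofs are in the supplementary material that follows the references.

## 2 Voting Games

We encode yes as $+1$ and no as $-1$. A **voting game** on $n$ voters is a nondecreasing, nonconstant function $G:\{\pm1\}^n\to\{\pm1\}$, which we identify with its multilinear extension to $\mathbb R^n$. A coalition wins if $G=+1$ when exactly its members vote yes.

The **bias** of $G$ and the **BPI**, or **power**, of voter $i$ are
$$\mu(G)=G(0),\qquad \beta_i(G)=\partial_iG(0).$$
Both are dyadic rationals. The **passing probability**, or fraction of coalitions that win, is $(1+\mu(G))/2$. Since $\beta_i(G)=\mathbb E[x_iG(x)]$ for uniformly random $x$, Bessel's inequality gives
$$\sum_i\beta_i(G)^2\le1.\tag{1}$$

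A game is **balanced** if $G(-x)=-G(x)$ for all $x$, and **centered** if $\mu(G)=0$. Every balanced game is centered. A game is **fair with power $v$** if every voter has power $v$.

A **profile** is a vector $w$ of positive integers. A game **realizes** $w$ if there is $\lambda>0$ with $\beta_i(G)=\lambda w_i$ for all $i$.

### 2.1 Hierarchical Voting Games

A **hierarchical voting game** is either a single voter or a composition $G=f(G_1,\dots,G_k)$. Here the **committee** $f$ is a voting game with $k$ members, and the **children** $G_j$ are hierarchical games on disjoint sets of voters. The **branching factor** is the largest committee size. From now on, all games are hierarchical.

**Decomposition.** Write $\mu_j=\mu(G_j)$. The polynomial $f(G_1,\dots,G_k)$ is multilinear, so for a voter $i$ of $G_j$ the chain rule gives
$$\mu(G)=f(\mu_1,\dots,\mu_k),\qquad \beta_i(G)=\partial_jf(\mu_1,\dots,\mu_k)\,\beta_i(G_j).\tag{2}$$
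The factor $\partial_jf(\mu_1,\dots,\mu_k)$ is the **EBPI** of member $j$. Equation (2) is the decomposition theorem of [12], written with Owen's multilinear extension [10].

**Substitution.** Suppose we replace a voter of power $\beta$ by a centered game $H$. By (2), the bias and the other voters' powers do not change, and each new voter $i$ receives power $\beta\,\beta_i(H)$.

**Towers.** A **tower** is a complete tree with $i\ge0$ levels of three-member majorities and $j\ge0$ levels of five-member majorities. Such iterated majorities are standard examples of fair rules [3]. A tower has $3^i5^j$ voters, is balanced, and is fair with power $(3/8)^j2^{-i}$.

Substituting towers removes differences in power that involve only the primes 2 and 3.

**Lemma 1.** *Fix $r>0$ and integers $J,K$. Suppose each voter of $G$ has power $r3^j/2^k$ for some integers $0\le j\le J$ and $k\le K$. For every integer $K'\ge K+3J$, substituting towers into $G$ yields a fair game with power $r3^J/2^{K'}$ and bias $\mu(G)$.*

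We will also need to rescale arbitrary numbers into a short interval.

**Lemma 2.** *Let $(a,c)$ be $(3,2)$ or $(5,3)$, and let $I\subset(0,\infty)$ be a nonempty open interval. There is $J$ such that every real $\rho>0$ satisfies $\rho a^j/c^i\in I$ for some integers $i$ and $0\le j\le J$.*

Two interchangeable games of different sizes let us adjust the number of voters.

**Lemma 3.** *Let $d,s$ be positive integers. Suppose two centered fair games have the same power and have $ds$ and $d(s+1)$ voters. For every sufficiently large $N$, substituting copies of them into a tower yields a centered fair game with $dN$ voters.*

## 3 Power Profiles in Balanced Games

Balance of the whole game passes to all of its parts.

**Lemma 4.** *If a balanced game gives every voter positive power, then all of its subgames and committees are balanced.*

Every EBPI is then the ordinary BPI of a committee. With a bounded branching factor, only finitely many such numbers are available.

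**Theorem 1.** *Let $b\ge2$, and let $q>2^{b-1}$ be prime. No balanced game with branching factor at most $b$ realizes a profile containing both $1$ and $q$.*

**One person, one vote.** Theorem 1 leaves room for equal power, and towers are not the only way to achieve it. Consider the weighted majority committee with weights $(4,3,3,2,2,1)$. Its members are decisive for $16,12,12,8,8,4$ of the $32$ voting patterns of the others. Table 2 assigns a tower to each member so that all $134$ voters have power $3/64$.

| Weight | Members | Local BPI | Tower size | Power within tower |
|---|---|---|---|---|
| 4 | 1 | $1/2$ | 45 | $3/32$ |
| 3 | 2 | $3/8$ | 27 | $1/8$ |
| 2 | 2 | $1/4$ | 15 | $3/16$ |
| 1 | 1 | $1/8$ | 5 | $3/8$ |

*Table 2: A balanced fair game with 134 voters.*

The tower with $135$ voters also has power $3/64$, so Lemma 3 applies. Smaller committees face a divisibility obstruction.

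**Theorem 2.** *Consider balanced fair games with $n$ voters and branching factor at most $b$.*

1. *For $b=3$ or $b=4$, such a game exists if and only if $n$ is a power of $3$.*
2. *For $b=5$, the number $n$ must be a power of $5$ or a multiple of $3$. All powers of $5$ and all sufficiently large multiples of $3$ occur.*
3. *For $b=6$, such a game exists for every sufficiently large $n$, using only weighted majority committees.*

## 4 Power Profiles in Unbalanced Games

Without balance, there is a smaller interchangeable pair. Seat four members in a row, and pass a motion when two neighbors vote yes. Eight of the sixteen coalitions win, and the powers are $(\frac14,\frac12,\frac12,\frac14)$.

Replacing the two middle members by three-member majorities gives a centered fair game with eight voters and power $1/4$. The nine-voter tower has the same power.

**Lemma 5.**

1. *For every sufficiently large $N$, there is a centered fair game with $N$ voters and branching factor at most $5$.*
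2. *Let $G$ be fair with power $v$ and have branching factor at most $b$, where $b\ge4$. There are two fair games with power $v/4$, bias $\mu(G)$, and branching factor at most $b$, whose numbers of voters differ by one.*

### 4.1 Prescribing Bias

To escape Theorem 1, we use the biases in (2) to introduce new prime factors. The difficulty is that a subtree built to have a given bias consists of voters, whose own powers are also prescribed. We therefore need committees in which bias can change without disturbing power.

**Tie-breaking committees.** Take $2h$ **ordinary members** with votes $z$, and some **chairs** with votes $y$. The $h$-element sets of ordinary members form $N_h=\binom{2h-1}{h}$ complementary pairs. Fix an order of these pairs.

Let $a(y)\in\{0,\dots,N_h\}$ be nondecreasing in the chairs' votes. The committee $T_a$ passes a motion if more than $h$ ordinary members vote yes, or if those voting yes form a set in one of the first $a(y)$ pairs. This rule is monotone.

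Dhar, Mittal, and Thomas [4] also modify majority on half-size sets, taking one set from each pair to preserve balance. We take both sets or neither, so their effects on power cancel.

**Lemma 6.** *Extend $a$ multilinearly. For all real $y$ and every ordinary member $j$,*
$$T_a(y,0)=\frac{2a(y)-N_h}{2^{2h-1}},\qquad \partial_{z_j}T_a(y,0)=\frac{N_h}{2^{2h-1}}.$$

With four ordinary members and one chair, we obtain the bias maps $t\mapsto t/4\pm1/8$, with EBPIs that do not depend on $t$. Three-member majority supplies $t\mapsto t/2$. Together, these maps build a bias one signed binary digit at a time, in nonadjacent form [13].

Building a probability digit by digit is a known technique for switching circuits [15]. The additional feature here is control of the voters' powers.

**Lemma 7.** *Let $m\ge0$ be an integer, and let $t\in2^{-m}\mathbb Z$ satisfy $|t|<1/6$. There is a game $B_t$ with bias $t$ and branching factor at most $5$, in which every power is $2^{-k}$ or $3\cdot2^{-k}$ for some integer $k\le m$.*

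Under unanimity, a child's EBPI is inversely proportional to its passing probability. This already gives arbitrary ratios between large groups of voters.

**Theorem 3.** *For every finite set $R$ of positive integers, there is $n_0$ with the following property. Every profile with entries in $R$, in which each value that occurs does so at least $n_0$ times, is realized with branching factor at most $5$.*

This construction has two drawbacks. Its passing probability tends to zero as the electorate grows, and it cannot give one voter a power level of their own. We now remove both.

### 4.2 Prescribing Power

We first need centered fair games whose power contains any desired integer factor. For this, all EBPIs of a committee must be adjustable while its bias stays at zero.

**A committee of twelve.** Divide eight ordinary members into two quartets. Of the $35$ complementary pairs, $17$ consist of sets with at least three members in one quartet. List these first. Use four chairs $x,y_1,y_2,y_3$, and define $a$ by Table 3.

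| $(x,y_3)$ | $y_1+y_2=-2$ | $y_1+y_2=0$ | $y_1+y_2=2$ |
|---|---|---|---|
| $(-1,-1)$ | 0 | 6 | 10 |
| $(-1,+1)$ | 7 | 12 | 15 |
| $(+1,-1)$ | 17 | 20 | 21 |
| $(+1,+1)$ | 24 | 26 | 26 |

*Table 3: The number $a$ of winning complementary pairs.*

Let $F$ pass a motion whenever $T_a$ does. Let it also pass when $x=+1$ and the ordinary members voting yes form one of the eight triples contained in a quartet.

**Lemma 8.** *The committee $F$ is monotone. For all real $\xi,\eta$, at the point*
$$x=\xi,\qquad y_1=y_2=\eta,\qquad y_3=-\eta-3\xi,\qquad z=0,$$
*we have $F=0$ and*
$$(\partial_xF,\partial_{y_1}F,\partial_{y_2}F,\partial_{y_3}F)=\frac{6-\eta}{256}\,(6,1,1,2),\qquad \partial_{z_j}F=\frac{34-\xi}{128}.$$

Since $\xi$ and $\eta$ can be chosen independently, we can put the same integer factor into all twelve EBPIs.

**Lemma 9.** *There are an absolute positive integer $Q$ and an absolute constant $C_0$ with the following property. For all positive integers $r,k$ with $2^k\ge C_0r^2$, there is a centered fair game $U(r,k)$ with power $Qr/2^k$ and branching factor at most $12$.*

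**Individual voters.** Substituting a game $U(r,k)$ greatly reduces power, and we cannot substitute for a voter who must remain a single person. That voter must therefore start out much weaker than the positions around them. We arrange this by letting the voter matter only when two rare events coincide.

**Lemma 10.** *There are absolute constants $C_1$ and $Q'$, with $Q'$ a positive multiple of $Q$, having the following property. Let $M,K$ be positive integers with $2^K\ge C_1M^4$, and put $\lambda=Q'/2^K$. For all $r,c\in\{1,\dots,M\}$, there is a centered game with branching factor at most $12$ in which one voter has power $r\lambda$ and all others have power $c\lambda$.*

To realize a profile, we group voters with equal targets into fair games. Each voter left over is placed in a game from Lemma 10, together with voters who have the most common target.

**Theorem 4.** *There is an absolute constant $C$ such that, for all positive integers $M$ and $n\ge CM^{17}$, every profile in $\{1,\dots,M\}^n$ is realized by a centered game with branching factor at most $12$.*

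### 4.3 Lower Bounds

The last theorem limits how far the constants can be improved. Its third part shows that, for any fixed branching factor, the exponent $17$ cannot be replaced by a number below $1$.

**Theorem 5.**

1. *No game with branching factor at most $2$ realizes a profile containing both $1$ and $2$.*
2. *No centered game with branching factor at most $3$ realizes a profile whose set of values is $\{3,7\}$.*
3. *For $b,n\ge2$ and $N=2^bn$, no game with branching factor at most $b$ realizes $(N+1,\dots,N+n)$.*

## 5 Conclusion

The distinction drawn in [12] between balanced and unbalanced hierarchies also governs which power distributions they can produce. Balanced hierarchies with bounded committees use only finitely many primes. Centered hierarchies with committees of twelve realize every profile whose entries are at most a small constant times $n^{1/17}$.

These are existence results, and the electorates they require are very large. We have not determined the optimal committee sizes in Theorems 3 and 4, or the optimal exponent. We also do not know whether Theorem 4 holds with weighted committees of bounded size.

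## References

1. N. Alon and P. H. Edelman. The inverse Banzhaf problem. *Social Choice and Welfare* 34 (2010), 371–377.
2. J. F. Banzhaf III. Weighted voting doesn't work: A mathematical analysis. *Rutgers Law Review* 19 (1965), 317–343.
3. L. Bartholdi, W. Hann-Caruthers, M. Josyula, O. Tamuz, and L. Yariv. Equitable voting rules. *Econometrica* 89 (2021).
4. M. Dhar, K. Mittal, and C. Thomas. Existence of fair resolute voting rules. arXiv:2602.13894, 2026.
5. I. Diakonikolas and C. Pavlou. On the complexity of the inverse semivalue problem for weighted voting games. *AAAI*, 2019.
6. S. Kurz. Ready for the design of voting rules? arXiv:1405.0823, 2014.
7. S. Kurz and S. Napel. Heuristic and exact solutions to the inverse power index problem for small voting bodies. *Annals of Operations Research* 215 (2014).
8. I. Lindner and M. Machover. L. S. Penrose's limit theorem: Proof of some special cases. *Mathematical Social Sciences* 47 (2004).
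9. A. Meyerowitz. Maximal intersecting families. *European Journal of Combinatorics* 16 (1995).
10. G. Owen. Multilinear extensions and the Banzhaf value. *Naval Research Logistics Quarterly* 22 (1975).
11. L. S. Penrose. The elementary statistics of majority voting. *Journal of the Royal Statistical Society* 109 (1946).
12. J. Randolph, D. Goktas, and A. Greenwald. Banzhaf power in hierarchical voting games. arXiv:2501.06871, 2025.
13. G. W. Reitwiesner. Binary arithmetic. *Advances in Computers* 1 (1960).
14. J. von Neumann and O. Morgenstern. *Theory of Games and Economic Behavior*. Princeton University Press, 1944.
15. D. Wilhelm and J. Bruck. Stochastic switching circuit synthesis. *IEEE ISIT*, 2008.

## Supplementary Material

### A Proofs for Section 2

**Proof of Lemma 1.** Replace a voter of power $r3^j/2^k$ by a tower with $J-j$ five-member levels and $K'-k-3(J-j)$ three-member levels. Both numbers are nonnegative, and each new voter has power $r3^J/2^{K'}$. ∎

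**Proof of Lemma 2.** The ratio $\log a/\log c$ is irrational. Hence, for $J$ large enough, the points $j\log a$ with $0\le j\le J$ meet every translate of the interval $\log I$ modulo $\log c$. Apply this to the translate by $-\log\rho$. ∎

**Proof of Lemma 3.** Apply Lemma 2 with $(a,c)=(5,3)$, $\rho=1/N$, and $I=(\frac1{s+1},\frac1s)$. This gives $T=5^j3^{-i}$ with $sT<N<(s+1)T$. Since $j$ is bounded, $-i\ge0$ when $N$ is large, so there is a tower with $T$ voters. Replace $N-sT$ of its voters by the larger game and the rest by the smaller one. ∎

### B Proofs for Section 3

When all powers are positive, every committee depends on all of its members. We delete one-member committees, which have no effect.

**Proof of Lemma 4.** Write $G=f(G_1,\dots,G_k)$. Once the votes outside $G_j$ are fixed, the outcome as a function of the remaining votes $x$ is either constant or $G_j(x)$.

Choose outside votes for which it is $G_j(x)$, and negate them. By balance, the outcome becomes $-G_j(-x)$. This is not constant, so it equals $G_j(x)$. Thus each child is balanced. Every pattern of the children's outcomes is attainable, so $f$ is balanced too. Continue by induction. ∎

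**Proof of Theorem 1.** By Lemma 4, all subgames have bias zero. By (2), each power is a product of numbers $a/2^{k-1}$ with $k\le b$ and integer $1\le a\le2^{k-1}$. The odd prime $q$ divides none of these numerators or denominators. Hence no two powers have ratio $q$. ∎

**Proof of Theorem 2.** *Existence.* Towers give all powers of $3$ and of $5$ with the required branching factors. Part 3 follows from Lemma 3, applied to the games with $134$ and $135$ voters.

For part 2, take the majority committee with weights $(2,1,1,1)$, whose powers are $(3,1,1,1)/4$. Give its heavy member the $27$-voter tower and each light member the $15$-voter tower. The result has $42$ voters and is fair with power $3/32$, which is also the power of the $45$-voter tower. Apply Lemma 3 with $d=3$ and $s=14$. All committees used are balanced, so all these games are balanced.

*Necessity.* We use the classification in [14, Chapter X]. Up to relabeling, the balanced games with two to five members, each of positive power, are the following weighted majority games.

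| Weights | Powers |
|---|---|
| $(1,1,1)$ | $(1,1,1)/2$ |
| $(2,1,1,1)$ | $(3,1,1,1)/4$ |
| $(1,1,1,1,1)$ | $(3,3,3,3,3)/8$ |
| $(2,2,1,1,1)$ | $(2,2,1,1,1)/4$ |
| $(3,1,1,1,1)$ | $(7,1,1,1,1)/8$ |
| $(3,2,2,1,1)$ | $(5,3,3,1,1)/8$ |

The fourth is a three-member majority with another three-member majority as one member. We replace it by that composition wherever it occurs.

By Lemma 4 and (2), the children of a balanced fair game are balanced and fair. We prove the following claim for $b\le5$ by induction on the tree:

> The common power is $(3/8)^j2^{-i}$ for integers $i,j\ge0$. If $i=0$, then $n=5^j$. If $i>0$, then $3\mid n$.

A single voter satisfies the claim. The power determines $(i,j)$, so children with equal power have congruent sizes modulo $3$. Consider the root committee.

- **Three-member majority.** The children have equal power, so $3\mid n$. The whole game has $i\ge1$.
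- **Five-member majority.** The children share a pair $(i,j)$, and the whole game has pair $(i,j+1)$. If $i=0$, then $n=5^{j+1}$. Otherwise each child has size divisible by $3$.
- **Weights $(2,1,1,1)$.** The three light children share a pair $(i,j)$, so their total size is divisible by $3$. The heavy child has one third of their power. Its pair is therefore $(i+3,j-1)$, and its size is divisible by $3$. The whole game has pair $(i+2,j)$.
- **The last two committees.** Two children would have powers in ratio $7$ or $5$, contrary to the induction hypothesis.

This proves the claim and part 2.

For $b\le4$, induction shows that the power is $2^{-i}$ and $n=3^i$ for some $i$. Three-member majority preserves this statement. Weights $(2,1,1,1)$ cannot occur, because two children would have powers in ratio $3$. This proves part 1. ∎

### C Proofs for Section 4

We use the elementary fact that every integer at least $s(s-1)$ is a sum of copies of $s$ and $s+1$.

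**Proof of Lemma 5.** For part 1, apply Lemma 3 to the games with eight and nine voters. For part 2, replace every voter of $G$ by the eight-voter game. To obtain the second game, use the nine-voter tower in one position instead. ∎

**Proof of Lemma 6.** Both sides of each identity are multilinear in $y$, so we may assume that $y$ is a vector of signs. The number of winning vectors $z$ is then $2^{2h-1}-N_h+2a(y)$, which gives the first identity.

For the second identity, write
$$\partial_{z_j}T_a(y,0)=2^{1-2h}\sum_{z\text{ winning}}z_j.\tag{3}$$
A complementary pair contributes zero to this sum, so we may take $a(y)=0$. Member $j$ is then decisive precisely when $h$ of the other $2h-1$ ordinary members vote yes. There are $N_h$ such patterns. ∎

**Proof of Lemma 7.** We use induction on $m$. Let $B_0$ be a single voter. If $t\ne0$, then $m\ge3$. Also $|t|\ne1/12$, since $t$ is dyadic.

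If $|t|<1/12$, take the majority of $B_{2t}$ and two single voters. Three-member majority has polynomial
$$\tfrac12(y_1+y_2+y_3-y_1y_2y_3).\tag{4}$$
At $(2t,0,0)$, its value is $t$ and all three derivatives are $1/2$. Since $2t\in2^{-(m-1)}\mathbb Z$, the powers have the required form.

If $1/12<|t|<1/6$, let $\sigma$ be the sign of $t$ and put $t'=4t-\sigma/2$. Then $|t'|<1/6$ and $t'\in2^{-(m-2)}\mathbb Z$. Use $T_a$ with $h=2$, one chair, and $a(y)=y+(3+\sigma)/2$. Let the chair be $B_{t'}$, and let the ordinary members be single voters.

By Lemma 6, the bias is $t'/4+\sigma/8=t$. The chair has EBPI $1/4$, and the ordinary members have power $3/8$. Since $m\ge3$, the powers again have the required form. ∎

**Proof of Theorem 3.** Let $L$ be the product of the elements of $R$. For each $r\in R$, Lemma 2 gives a dyadic $t_r$ with
$$|t_r|<\frac16,\qquad 1+t_r=\frac Lr\cdot\frac{3^{j_r}}{2^{i_r}},\qquad j_r\ge0.$$

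Fix one integer $K$ large enough for all $r\in R$. Lemma 1 turns $B_{t_r}$ into a fair game with power $3^{j_r+1}/2^{i_r+K}$. Lemma 5 then gives two fair games with sizes $s_r$ and $s_r+1$. Their common power $v_r$ and passing probability $p_r$ satisfy
$$v_r=\frac{3^{j_r+1}}{2^{i_r+K+2}},\qquad p_r=\frac{1+t_r}{2},\qquad \frac{v_r}{p_r}=\frac{3r}{L\,2^{K+1}}.$$

Set $n_0=\max_r s_r^2$, and partition the voters with target $r$ into copies of these two games. Require unanimity among all the resulting games, using a tree of two-member committees. If $P$ is the product of their passing probabilities, a voter with target $r$ has power $Pv_r/p_r$. This is proportional to $r$. ∎

**Proof of Lemma 8.** Table 3 is nondecreasing along its rows and down its columns, so $T_a$ is monotone. When $x=+1$, we have $a\ge17$, so every four-element set containing an added triple wins. Hence $F$ is monotone.

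When $x=+1$, the eight triples increase the bias by $8/128$. Each ordinary member lies in three of them, so they change the sum in (3) by $3-5=-2$. Lemma 6 therefore gives, at $z=0$,
$$128F=2a-35+4(1+x),\qquad 128\,\partial_{z_j}F=35-(1+x).$$

In the order of Table 3, the values of $128F$ are
$$(-35,-23,-15),\quad(-21,-11,-5),\quad(7,13,15),\quad(21,25,25).$$
These are also the values of the multilinear polynomial
$$g=(3x+y_3)\Bigl(6-\frac{y_1+y_2}{2}\Bigr)+3(y_1+y_2)-y_1y_2.$$
Thus $128F=g$ identically at $z=0$.

At the stated point, $3x+y_3=-\eta$, so $g=-\eta(6-\eta)+6\eta-\eta^2=0$. Differentiation gives
$$\partial_xg=3(6-\eta),\qquad \partial_{y_1}g=\partial_{y_2}g=\frac{6-\eta}{2},\qquad \partial_{y_3}g=6-\eta.\qquad∎$$

**Proof of Lemma 9.** By Lemma 2, there is an absolute $J$ such that, for every $r$, we can choose $\xi,\eta$ with
$$|\xi|,|\eta|<\frac1{24},\qquad 34-\xi=\frac{r3^j}{2^i},\qquad 6-\eta=\frac{r3^{j'}}{2^{i'}},\qquad 0\le j,j'\le J.$$
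Put $m=\max(i,i',0)$, so that $2^m\le3^Jr$. The numbers $\xi$, $\eta$, and $-\eta-3\xi$ lie in $2^{-m}\mathbb Z$ and have absolute value below $1/6$.

Give the chairs of $F$ the games $B_\xi,B_\eta,B_\eta,B_{-\eta-3\xi}$, and let the ordinary members be single voters. By Lemmas 7 and 8, this game is centered, and every power has the form $r3^e/2^\ell$ with $0\le e\le J+2$ and $\ell\le2m+8$.

Lemma 1 now gives a centered fair game with power $r3^{J+2}/2^k$ whenever $k\ge2m+3J+14$. We may therefore take $Q=3^{J+2}$ and $C_0=9^J2^{3J+14}$. ∎

**Proof of Lemma 10.** *Parameters.* Let $J$ be given by Lemma 2 for $(a,c)=(3,2)$ and $I=(5/6,7/6)$. Put $Q'=15\cdot3^JQ$. Choose $t$ with
$$|t|<\frac16,\qquad 1+t=\frac{15Qr\,3^j}{2^i},\qquad 0\le j\le J.$$
Then $i\ge1$ and $2^i<2Q'M$. Define integers $m$ and $e\in\{0,1\}$ by
$$2m+e=K-i-5-3(J-j).\tag{5}$$
Clearly $m\le K/2$. If $C_1$ is large enough, then $K\ge3i+3J+6$, and so $m\ge i$.

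*The committee.* Use $T_a$ with $h=3$, five chairs $x,y_1,\dots,y_4$, and
$$a=5+\frac{y_1+y_2+y_3+y_4}{2}+x\,\frac{(1+y_1)(1-y_2)(1+y_3)}{8}.$$
On sign vectors, $a$ is an integer between $2$ and $8$, and it is nondecreasing in $x$. Raising any $y_\ell$ increases the second term by $1$ and changes the third by at most $1$. Thus $T_a$ is a valid committee with eleven members.

Let $x$ and the ordinary members be single voters. Fill the other seats as follows:

- At $y_1$, require all of $m$ voters to vote yes. The bias is $-1+2^{1-m}$.
- At $y_2$, require at least one of $m$ voters to vote yes. The bias is $1-2^{1-m}$.
- At $y_3$ and $y_4$, use $B_t$ and $B_{-t}$.

The first two games can be built from two-member committees, and both are fair with power $2^{1-m}$.

By Lemma 6, $T_a=(a-5)/16$ at $z=0$. The four biases sum to zero and $x$ has bias zero, so the game is centered. The voter $x$ has power
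$$\frac{(2^{1-m})^2(1+t)}{128}=\frac{1+t}{2^{2m+5}}.$$
Each other chair has EBPI $1/32$, and each ordinary member has power $5/16$. Since $t\in2^{-i}\mathbb Z$ and $i\le m$, every voter other than $x$ has power $u/2^k$ with $u\mid15$ and $k\le m+5$.

*Scaling.* Substitute this game for one voter of a tower with $J-j$ five-member levels and $e$ three-member levels. By (5), the power of $x$ becomes $rQ'/2^K=r\lambda$.

Every other voter, including the remaining voters of the tower, now has power $u/2^k$ with
$$u\mid15\cdot3^J,\qquad k\le K/2+3J+6.$$
Replace each such voter by $U(15\cdot3^Jc/u,\;K-k)$. This game exists because, for a sufficiently large absolute $C_1$,
$$2^{K-k}\ge2^{-3J-6}\sqrt{C_1}\,M^2\ge C_0(15\cdot3^JM)^2.$$
Each new voter has power
$$\frac{u}{2^k}\cdot\frac{Q\cdot15\cdot3^Jc/u}{2^{K-k}}=c\lambda.$$
The bias and the power of $x$ are unchanged. ∎

**Proof of Theorem 4.** Enlarge $C_1$ so that $C_1\ge4C_0(Q'/Q)^2$. Let $K$ be the least integer with $2^K\ge C_1M^4$, and put
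$$\lambda=Q'/2^K,\qquad D=4^K\le4C_1^2M^8.$$

For each $r\le M$, the game $U(Q'r/Q,K-2)$ exists and has power $4r\lambda$. Lemma 5 gives two centered fair games with power $r\lambda$ and sizes $s_r$ and $s_r+1$. Call them $r$-blocks.

Since $\lambda^{-2}\le D$, inequality (1) shows that an $r$-block has at most $D/r^2$ voters. It also shows that each game from Lemma 10 has at most $D$ voters.

Let $w$ be the profile, and let $c$ be its most frequent value. If $C$ is large enough, then $c$ occurs at least $n/M\ge CM^{16}\ge3D^2$ times. We distribute the voters in three steps.

1. For each $r\ne c$, place as many voters with target $r$ as possible into $r$-blocks of size $s_r$. In total, fewer than $\sum_rD/r^2<2D$ voters are left over.
2. Place each leftover voter in a separate game from Lemma 10. Fill its other positions with voters whose target is $c$. This uses fewer than $2D^2$ such voters.
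3. At least $D^2\ge s_c(s_c-1)$ voters with target $c$ remain. Partition them into $c$-blocks of sizes $s_c$ and $s_c+1$.

The electorate is now divided into $N\ge n/D$ centered games, and every voter $i$ has power $w_i\lambda$ within their own game. For $C$ large enough, $N$ exceeds the absolute threshold in part 1 of Lemma 5.

Take a centered fair game with $N$ voters from that lemma, and let $v$ be its power. Substitute our $N$ games for its voters. The result is centered, has branching factor at most $12$, and gives voter $i$ power $v\lambda w_i$. ∎

**Proof of Theorem 5.** In a game that realizes a profile, every committee depends on all its members. We again delete one-member committees. The two-member committees are then AND and OR.

*Part 1.* We claim that, with $n$ voters, the passing probability is an odd multiple of $2^{-n}$ and every power is an odd multiple of $2^{1-n}$. This holds for one voter. Under AND, passing probabilities multiply, and each power is multiplied by the other child's passing probability. Under OR, the same holds with failing probabilities. The claim follows by induction, so no two powers have ratio $2$.

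*Part 2.* Every three-member committee other than majority is a composition of AND and OR. We may therefore assume that only these three rules occur.

A centered game cannot have AND at its root. If two dyadic numbers in $(0,1)$ had product $1/2$, both would have numerator $1$ in lowest terms, and their product would be at most $1/4$. The same argument with failing probabilities excludes OR.

So a centered game with more than one voter has majority at its root. By (4), its children's biases satisfy
$$\mu_1+\mu_2+\mu_3=\mu_1\mu_2\mu_3.$$
If all three were nonzero, their reduced denominators would be powers of two, each at least $2$. The right side would then have a larger reduced denominator than the left. Hence, after relabeling, $\mu_1=0$ and $\mu_3=-\mu_2$.

The first child is thus centered and has EBPI $(1+\mu_2^2)/2$. Since $-1$ is not a square modulo $3$ or $7$, the numerator of this number is coprime to $21$. Repeating the argument inside that child, we reach a voter whose power has numerator coprime to $21$.

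If the powers took exactly the values $3\lambda$ and $7\lambda$, then $\lambda=7\lambda-2(3\lambda)$ would be dyadic. Every power would then have numerator divisible by $3$ or $7$, a contradiction.

*Part 3.* A deepest committee has at least two members, all of them single voters. By (2), the powers of two such voters have ratio $a/a'$ for integers $1\le a,a'\le2^{b-1}$. A ratio of this form that exceeds $1$ is at least $1+2^{1-b}$. But the entries of the profile are distinct, and the ratio of any larger entry to a smaller one is below $1+n/N=1+2^{-b}$. ∎
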